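# MINIMAX RATES IN ARBITRARY METRICS FOR REGRESSION, HETEROSKEDASTICITY AND VARIANCE OF REGRESSION ESTIMATES: A COMPARISON WITH WHITE NOISE, UP TO LOGARITHMS, UNDER MOMENT CONDITIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Consider the model $Y=\mu(X)+\varepsilon$, where the distribution $\lambda$ of $X$ is known, but the heteroskedasticity $\sigma^2(x)$ and the conditional law of $\varepsilon$ are not specified. Let the conditional moments of $Y$ range over an arbitrary class. Let the object of estimation be any function of them, with values in any separable metric space. We compare its minimax error $R(n)$, at confidence $2/3$, with the minimax error $R^*(t)$ when the conditional moments are observed in Gaussian white noise of variance $1/t$.

Under a bound on the conditional second moment of $Y$ (the fourth, if $\sigma^2$ is involved), we prove for large $n$ that $R(n)\le C\log n\cdot R^*(n/(C\log n))$. We also prove that $R^*(Cn\log n)\le C\log n\cdot R(n)$, provided that $|\mu|\le B$, that $\sigma^2$ (if involved) stays in a compact subinterval of $(B^2,\infty)$, and that the moment bound is large enough. Under these conditions the two models have the same minimax exponent in every such problem. No continuity or smoothness is assumed, and $C$ does not depend on $\lambda$, the dimension, the class or the metric. The main step is a general theorem which converts the "less noisy" ordering of two experiments into a comparison of estimation errors in every metric.

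## 1. INTRODUCTION

Let $(Y,X)$ be a random vector in $\mathbb R\times\mathbb R^d$. Write $Y=\mu(X)+\varepsilon$, where $\mu(x)=E(Y|X=x)$ is the regression and $\sigma^2(x)=\mathrm{var}(\varepsilon|X=x)$ is the heteroskedasticity. Singh (1991) supposed that $X$ has a known density and left the law of $\varepsilon$ unspecified. Under moment and boundedness conditions, and with no continuity assumption, he obtained $L_p$-consistent estimates of $\mu$, of $\sigma^2$ and of the variance of a regression estimate. This leaves open how accurately such objects can be estimated in so unrestricted a model.

Minimax rates are best understood in the Gaussian white noise model. They can be delicate even there, as Lepski, Nemirovski and Spokoiny (1999) and Han, Jiao and Mukherjee (2020) show for $L_p$-norms. In regression, nonlinear problems have mostly been solved one at a time; for the variance see Shen et al. (2020) and Aronow and Lopatto (2026).

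The general link between the two models is Le Cam equivalence. It was established by Brown and Low (1996), and extended to random designs by Brown et al. (2002) and Reiss (2008), and to regular non-Gaussian noise by Grama and Nussbaum (2002). These results need a specified noise family and smoothness above $d/2$. At lower smoothness equivalence fails (Efromovich and Samarov (1996), Brown and Zhang (1998)).

Other general theories avoid smoothness by restricting the question. Birgé (1983) and Yang and Barron (1999) estimate the whole function in its natural metric. Donoho and Liu (1991) obtain attainable bounds for linear functionals on convex classes. Lugosi and Mendelson (2019) allow any norm and heavy tails, for a linear target. Closest to our method, Teh and Polyanskiy (2023) compare total variation distances of Poisson and Gaussian mixtures in one dimension.

In this paper we restrict neither the smoothness nor the question. Under the conditions in the abstract, regression and white noise have the same minimax error, up to logarithmic factors in the sample size and in the error, for every class, every target and every separable metric. This cannot follow from a simulation of one model by the other. Indeed, Section 4 shows that no number of regression observations can simulate white noise of a fixed variance.

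The proof has two parts. A second moment computation shows that each model is "less noisy" than the other, in the sense of Körner and Marton (1977), after a constant change of sample size. This ordering says that one experiment carries more information than another about any given quantity. It does not by itself control a supremum over many quantities, which is what a general metric requires. The main new step, Theorem 3.1, closes this gap. We measure the information still needed to name a point near the target, and show that it drops by a constant factor either when "near" is slightly relaxed or when one more sample is taken.

Section 2 gives the notations and definitions. Section 3 states and proves the general theorem (Theorem 3.1), the comparison of the two models (Theorem 3.2) and the equality of exponents (Theorem 3.3). Section 4 discusses consequences and limits.

## 2. NOTATIONS, DEFINITIONS AND EXPERIMENTS

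Let $\lambda$ be a known Borel probability measure on $\mathbb R^d$, possibly singular, and let $X$ have density $\phi$ with respect to $\lambda$. The distribution of the regressor is known when $\phi\equiv1$. We allow an unknown $\phi$ because the proofs are the same.

Fix an integer $r\ge0$ and a number $M\ge1$. Put $g(y)=(1,y,\dots,y^r)'$ and $\mu_j(x)=E(Y^j|X=x)$. As in Singh (1991), let $\psi_j=\mu_j\phi$, and write $\psi=(\psi_0,\dots,\psi_r)'$. Our moment condition is

$$\phi(x)\,E\big(|g(Y)|^2\,\big|\,X=x\big)\le M\quad\text{a.e. }\lambda. \tag{2.1}$$

It implies that $\phi\le M$, and that $\psi$ lies in $\mathbb H=L_2(\lambda;\mathbb R^{r+1})$ with $\|\psi\|^2\le M$.

Let $\Theta$ be any nonempty set of vectors $\psi$ arising in this way. Let $\mathcal P$ be the set of all laws of $(Y,X)$ which satisfy (2.1) and have $\psi\in\Theta$.

A *target* is any map $\tau$ from $\Theta$ to a separable metric space $(\mathbb T,\rho)$. Examples are $\mu$ or $\sigma^2=\mu_2-\mu_1^2$ in an $L_p$-norm, and a compact level set of $\sigma^2$ in the Hausdorff metric. Another is the vector

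$$\Big(\int v^2\psi_2\,d\lambda-\Big(\int v\psi_1\,d\lambda\Big)^2\Big)_{v\in\mathcal V}$$

in the maximum norm, where $\mathcal V$ is a finite family of weights of any size. It lists $n$ times the variances of the linear regression estimates $n^{-1}\sum_iY_iv(X_i)$.

The *white noise experiment at level $t$* consists of the variables

$$W_j=t\langle\psi,e_j\rangle+\sqrt t\,\zeta_j, \tag{2.2}$$

where $(e_j)$ is an orthonormal basis of $\mathbb H$ and the $\zeta_j$ are independent standard normal. Its law is denoted by $G_\psi$, and $W(v)=\sum_j\langle v,e_j\rangle W_j$. Recall that $\int(dG_\psi/dG_0)^2dG_0=e^{t\|\psi\|^2}$. Recall also that $k$ independent observations at level $t$ can be generated from one at any level $\ge kt$.

**Definition.** Estimators are allowed to be randomized. For $n$ independent copies of $(Y,X)$, the minimax error is

$$R(n)=\inf\Big\{\eta>0:\ \text{some estimator }T\text{ has }\inf_{P\in\mathcal P}P^n\big(\rho(T,\tau(\psi))\le\eta\big)\ge\tfrac23\Big\}. \tag{2.3}$$

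The minimax error $R^*(t)$ is defined in the same way for (2.2), with $\psi$ ranging over $\Theta$. Both are nonincreasing, with values in $[0,\infty]$.

For lower bounds on $R(n)$ we need the conditional moments to stay inside a simplex.

**Condition S.** There are laws $\nu_0,\dots,\nu_r$ on $\mathbb R$ whose moment vectors $z_j=\int g\,d\nu_j$ form a basis of $\mathbb R^{r+1}$, and there is a $\kappa>0$, with the following property. If $b_0,\dots,b_r$ is the dual basis and $w_j(x)=b_j'\psi(x)$, then for every $\psi\in\Theta$,

$$\min_jw_j(x)\ge\kappa\quad\text{and}\quad\sum_jw_j(x)\int|g|^2d\nu_j\le M\quad\text{a.e. }\lambda. \tag{2.4}$$

We then put $L=\kappa^{-1}\sum_j|b_j|^2$. Note that $\psi=\sum_jw_jz_j$, so that $\sum_jw_j=\phi$. Hence

$$P_\psi(dx,j)=w_j(x)\,\lambda(dx) \tag{2.5}$$

is the law of a pair $(X,J)$. If $Y$ is then drawn from $\nu_J$, the law of $(Y,X)$ belongs to $\mathcal P$ and has moment vector $\psi$.

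Next, let $\mathcal E=(P_\omega)$ and $\mathcal F=(F_\omega)$ be two experiments with the same index set $\Omega$. For a finitely supported prior $\pi$, let $P_\pi$ and $F_\pi$ be the mixtures. Let $D$ be the Kullback–Leibler divergence. We call $\mathcal E$ *less noisy* than $\mathcal F$ if

$$D(P_{\pi'}\|P_\pi)\ge D(F_{\pi'}\|F_\pi)\quad\text{for all finitely supported }\pi'\ll\pi. \tag{2.6}$$

Finally, a *Poisson sample of mean size $m$* is the counting measure of $N$ independent observations, where $N$ is an independent Poisson variable of mean $m$. Listing its points in random order recovers the ordered sample in law. For integrable $f$,

$$E\prod_{i\le N}f(Z_i)=\exp\{m(Ef(Z_1)-1)\}. \tag{2.7}$$

All logarithms are natural.

## 3. THE COMPARISON OF MINIMAX ERRORS

We establish three theorems. The first is not specific to regression.

**Theorem 3.1.** *Let $\mathcal E$ be a dominated experiment which is less noisy than $\mathcal F$. Suppose that, for some probability measure $F_*$ and some $H\ge1$, every $F_\omega$ has a density satisfying*

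$$\int(dF_\omega/dF_*)^2\,dF_*\le e^H. \tag{3.1}$$

*Let $\tau$ map $\Omega$ into a separable metric space, and let $\eta>0$. Suppose that some estimator in $\mathcal F$ is within $\eta$ of $\tau(\omega)$ with probability at least $0.99$, for every $\omega$.*

*Then, for all integers $l\ge1$ and $k\ge10\,lH^{1/l}$, some estimator based on $k$ independent observations from $\mathcal E$ is within $2(l+1)\eta$ of $\tau(\omega)$ with probability at least $0.8$, for every $\omega$.*

**Theorem 3.2.** *Assume (2.1). Let $\lambda$, $\Theta$ and the target be arbitrary, and let $l\ge1$ be an integer.*

*(a) With $C$ depending only on $r$ and $M$,*

$$R(n)\le6(l+1)R^*(t)\quad\text{whenever }t\ge1\text{ and }n\ge C\,l\,t^{1+1/l}. \tag{3.2}$$

*(b) Under Condition S, with $C$ depending only on $r$, $M$ and $L$,*

$$R^*(t)\le6(l+1)R(n)\quad\text{whenever }n\ge1\text{ and }t\ge C\,l\,n^{1+1/l}. \tag{3.3}$$

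**Theorem 3.3.** *Let the distribution of the regressor be known, or more generally let $0<c_1\le\phi\le c_2$ throughout $\Theta$. Let $B>0$, and suppose that throughout $\Theta$ either*

*(i) $r=1$ and $|\mu|\le B$, or*

*(ii) $r=2$, $|\mu|\le B$ and $a\le\sigma^2\le b$, where $a>B^2$.*

*Let $M$ be at least a constant $M_0$ depending only on these bounds. Then there is a $C$, depending only on these bounds and $M$, such that for every target and all $n\ge C$,*

$$\frac{R^*(Cn\log n)}{C\log n}\le R(n)\le C\log n\cdot R^*\Big(\frac n{C\log n}\Big). \tag{3.4}$$

*Moreover $R(n)\to0$ if and only if $R^*(t)\to0$. For every $\gamma\ge0$,*

$$R(n)=n^{-\gamma+o(1)}\quad\text{if and only if}\quad R^*(t)=t^{-\gamma+o(1)}.$$

*The right inequality in (3.4) holds under (2.1) alone, with $C$ depending only on $r$ and $M$.*

The proofs rest on four lemmas, of which the first is the main one. Its potential $\Phi$ is a conditional rate–distortion function. The trade between radius and volume in its proof is related to the ball-growing argument of Awerbuch and Peleg (1990). Write $h(\delta)=-\delta\log\delta-(1-\delta)\log(1-\delta)$.

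**Lemma 3.1.** *Let $\mathcal E$ be less noisy than $\mathcal F$, and let $0<\delta\le1/2$. Let $T$ be an estimator in $\mathcal F$, with values in a finite set $A\subset\mathbb T$, such that $F_\omega(\rho(T,\tau(\omega))>\eta)\le\delta$ for all $\omega$.*

*Give $\omega$ a finitely supported prior. Given $\omega$, let $Z_1,Z_2,\dots$ be independent with law $P_\omega$, and put $Z^i=(Z_1,\dots,Z_i)$. For $i,j\ge0$ define*

$$B_j(\omega)=\{a\in A:\rho(a,\tau(\omega))\le(2j+1)\eta\},\qquad \Phi(i,j)=\inf_QE\big[-\log Q(B_j(\omega)\,|\,Z^i)\big],$$

*the infimum being over Markov kernels from $Z^i$ to $A$. If $\Phi(0,0)<\infty$, then for all $k,l\ge0$,*

$$\Phi(k,l)\le\frac{h(\delta)}{1-\delta}+\frac{\Phi(0,0)}{(1-\delta)^l\binom{k+l}{l}}. \tag{3.5}$$

**Proof.** The function $\Phi$ is nonnegative, nonincreasing in each argument, and hence finite. We first prove that

$$\Phi(i+1,j)+(1-\delta)\,\Phi(i,j+1)\le\Phi(i,j)+h(\delta), \tag{3.6}$$

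and then iterate this inequality.

Take a kernel $Q=Q(\cdot|Z^i)$. Put $\ell_j=-\log Q(B_j(\omega))$ and $\ell_{j+1}=-\log Q(B_{j+1}(\omega))$, and suppose that $E\ell_j<\infty$. Let $K$ be $Q$ conditioned on $B_j(\omega)$, which is defined almost surely.

Given $(\omega,Z^i)$, draw three independent variables: $U$ from $K$, the observation $Z_{i+1}$ from $P_\omega$, and $V$ from $F_\omega$. Compute $T$ from $V$. Below, $\mathrm{Ent}$ denotes Shannon entropy, which is finite because $A$ is finite.

Let $Q'$ be the conditional law of $U$ given $Z^{i+1}$. Since $K$ is carried by $B_j(\omega)$, Jensen's inequality gives $D(K\|Q')\ge-\log Q'(B_j(\omega))$. Therefore

$$\Phi(i+1,j)\le E\log\frac{K(U)}{Q'(U)}=E\log K(U)+\mathrm{Ent}(U|Z^i,Z_{i+1}). \tag{3.7}$$

Now condition on $Z^i$. Let $\pi$ be the conditional law of $\omega$, and let $\pi_a$ be its law given also $U=a$. The mutual information between $U$ and $Z_{i+1}$ is the average over $a$ of $D(P_{\pi_a}\|P_\pi)$. That between $U$ and $V$ is the same average of $D(F_{\pi_a}\|F_\pi)$. Thus (2.6) gives $\mathrm{Ent}(U|Z^i,Z_{i+1})\le\mathrm{Ent}(U|Z^i,V)$.

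The last entropy is at most $E[-\log\tilde Q(U)]$ for any probability $\tilde Q$ on $A$ determined by $(Z^i,T)$. So (3.7) yields

$$\Phi(i+1,j)\le E\log\frac{K(U)}{\tilde Q(U)}. \tag{3.8}$$

We choose

$$\tilde Q=(1-\delta)\,Q(\,\cdot\,|A_T)+\delta Q,\qquad A_T=\{a\in A:\rho(a,T)\le(2j+2)\eta\},$$

with $\tilde Q=Q$ if $Q(A_T)=0$.

If $\rho(T,\tau(\omega))\le\eta$, the triangle inequality gives $B_j(\omega)\subset A_T\subset B_{j+1}(\omega)$. In that case

$$\log\frac{K(U)}{\tilde Q(U)}\le\ell_j-\ell_{j+1}+\log\frac1{1-\delta}.$$

Otherwise we use $\tilde Q\ge\delta Q$, which bounds the same logarithm by $\ell_j+\log(1/\delta)$. The second bound is at least the first, and its case has probability at most $\delta$ given $(\omega,Z^i)$. Hence (3.8) gives

$$\Phi(i+1,j)\le E\ell_j-(1-\delta)E\ell_{j+1}+h(\delta).$$

Since $E\ell_{j+1}\ge\Phi(i,j+1)$, taking the infimum over $Q$ proves (3.6).

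Put $\Gamma=\max\{\Phi-h(\delta)/(1-\delta),\,0\}$. Then

$$\Gamma(i+1,j)+(1-\delta)\,\Gamma(i,j+1)\le\Gamma(i,j).$$

This follows from (3.6) when both terms on the left are positive, and from monotonicity otherwise. Applying it $k+l$ times gives

$$\Phi(0,0)\ge\Gamma(0,0)\ge\sum_{j=0}^{k+l}\binom{k+l}j(1-\delta)^j\,\Gamma(k+l-j,j).$$

Keeping the term $j=l$ proves (3.5). □

The next lemma is a form of the chi-square criterion of Makur and Polyanskiy (2018). We prove it for general sample spaces.

**Lemma 3.2.** *Let $\mathcal A$ be a set of statistics in $\mathcal F$ which is dense in $L_2(F_\pi)$ for every finitely supported $\pi$. Suppose that to each $T\in\mathcal A$ there corresponds a statistic $S$ in $\mathcal E$ with $E_\omega S=E_\omega T$ and $E_\omega S^2\le E_\omega T^2$ for all $\omega$. Then $\mathcal E$ is less noisy than $\mathcal F$.*

**Proof.** If $\pi'\ll\pi$, then $dF_{\pi'}/dF_\pi$ is bounded. Hence

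$$1+\chi^2(F_{\pi'}\|F_\pi)=\sup_{T\in\mathcal A}\big(2E_{\pi'}T-E_\pi T^2\big)\le\sup_S\big(2E_{\pi'}S-E_\pi S^2\big)\le1+\chi^2(P_{\pi'}\|P_\pi).$$

For numbers $p\ge0$ and $q>0$,

$$\int_0^1\frac{s(p-q)^2}{(1-s)p+sq}\,ds=p\log\frac pq-p+q.$$

Apply this to the densities of $F_{\pi'}$ and $F_\pi$ and integrate. With $\pi_s=(1-s)\pi'+s\pi$, we obtain

$$D(F_{\pi'}\|F_\pi)=\int_0^1\chi^2(F_{\pi'}\|F_{\pi_s})\,\frac{ds}s.$$

The same identity holds in $\mathcal E$. As $\pi'\ll\pi_s$, (2.6) follows. □

Lemma 3.3 uses the classical fact that Gaussian and Poisson exponentials have second moments of the same form; see Last and Penrose (2011). Related comparisons with erasure channels appear in Polyanskiy and Wu (2017).

For part (a), round each coordinate of $g(Y)$ at random to a neighbouring integer, without bias, and call the result $\xi\in\mathbb Z^{r+1}$. The first coordinate stays equal to 1, and each other coordinate gains variance at most $1/4$. Since $|g|\ge1$,

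$$\phi(x)E(\xi|X=x)=\psi(x),\qquad\phi(x)E(|\xi|^2|X=x)\le M_1:=(1+r)M. \tag{3.9}$$

The only purpose of rounding is that all the laws of $(X,\xi)$ are dominated by $\lambda$ times counting measure. Their Poisson samples therefore form a dominated experiment.

**Lemma 3.3.** *(a) With index set $\mathcal P$, a Poisson sample of $(X,\xi)$ of mean size $M_1t$ is less noisy than white noise at level $t$.*

*(b) Under Condition S, with index set $\Theta$, white noise at level $Lm$ is less noisy than a Poisson sample of mean size $m$ from (2.5).*

**Proof.** We use one fact about matrices. If $(\alpha_{ij})$ and $(\beta_{ij}-\alpha_{ij})$ are positive semidefinite, then so is $(e^{\beta_{ij}}-e^{\alpha_{ij}})$. This follows from Schur's product theorem, on writing the entries as $e^{\alpha_{ij}}(e^{\beta_{ij}-\alpha_{ij}}-1)$ and expanding the exponentials.

At level $t$ put $T_v=\exp\{W(v)-t\|v\|^2/2\}$ for $v\in\mathbb H$. Then

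$$ET_v=e^{t\langle v,\psi\rangle},\qquad ET_vT_{\tilde v}=ET_v\,ET_{\tilde v}\,e^{t\langle v,\tilde v\rangle}. \tag{3.10}$$

For a Poisson sample of mean size $m$ put $S_u=\prod_{i\le N}(1+u(Z_i))$, where $u$ is square integrable. By (2.7),

$$ES_u=e^{mEu},\qquad ES_uS_{\tilde u}=ES_u\,ES_{\tilde u}\,e^{mE(u\tilde u)}. \tag{3.11}$$

(a) Let $m=M_1t$ and $u_v(X,\xi)=v(X)'\xi/M_1$. The map $v\mapsto u_v$ is linear, and (3.9) gives

$$mEu_v=t\langle v,\psi\rangle,\qquad mEu_v^2\le t\|v\|^2.$$

By (3.10), (3.11) and the matrix fact, a finite sum $\sum c_iS_{u_{v_i}}$ has the same mean as $\sum c_iT_{v_i}$ and no larger second moment. This holds for every $P\in\mathcal P$.

The span of the $T_v$ is dense in $L_2(G_\pi)$. Indeed, let $f$ be orthogonal to it. The image of the signed measure $f\,dG_\pi$ under $(W_1,\dots,W_q)$ has zero Laplace transform for every $q$, so $f=0$. Lemma 3.2 now applies.

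(b) Let $t=Lm$. For bounded $u$ put $v_u(x)=L^{-1}\sum_ju(x,j)b_j$. The map $u\mapsto v_u$ is linear, and $t\langle v_u,\psi\rangle=m\int u\,dP_\psi$. By the Cauchy–Schwarz inequality and (2.4),

$$|v_u(x)|^2\le L^{-2}\Big(\sum_ju(x,j)^2w_j(x)\Big)\Big(\sum_j\frac{|b_j|^2}{w_j(x)}\Big)\le L^{-1}\sum_ju(x,j)^2w_j(x).$$

Thus $t\|v_u\|^2\le m\int u^2dP_\psi$. As before, $\sum c_iT_{v_{u_i}}$ has the same mean as $\sum c_iS_{u_i}$ and no larger second moment.

The $S_u$ with $-1<u\le0$ are bounded, include the constant 1, are closed under products, and generate the $\sigma$-field of the counting measure. By the monotone class theorem their span is dense in $L_2$ of any law of that measure. Lemma 3.2 applies again. □

The last lemma is the confidence-boosting device of Nemirovsky and Yudin (1983).

**Lemma 3.4.** *Suppose that an estimator is within $\eta$ of the target with probability at least $2/3$. From $q$ independent copies of it one obtains an estimator which is within $3\eta$ with probability at least $1-e^{-q/18}$.*

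**Proof.** Take the first copy which is within $2\eta$ of more than half of the copies, or the first copy if there is none. By Hoeffding's inequality, with the stated probability more than half of the copies are within $\eta$ of the target. On that event a qualifying copy exists, and every qualifying copy is within $2\eta$ of an accurate one. □

**Proof of Theorem 3.1**

We reduce to finitely many decisions, apply Lemma 3.1, and then remove the prior.

Put $\delta=0.02$ and $\eta_1=\eta(2l+2)/(2l+1)$. Move the given estimator to the first point, in a fixed dense sequence, which lies within $\eta_1-\eta$ of it. The result $T$ is countably valued, and is within $\eta_1$ of $\tau(\omega)$ with probability at least $0.99$.

By (3.1) and the Cauchy–Schwarz inequality, every event $\Lambda$ satisfies

$$F_\omega(\Lambda)^2\le e^HF_*(\Lambda). \tag{3.12}$$

This includes events which involve the auxiliary randomization. Choose a finite set $A$ with $F_*(T\notin A)\le10^{-4}e^{-H}$. Then $F_\omega(T\notin A)\le0.01$ for all $\omega$. Replace the values of $T$ outside $A$ by a fixed point of $A$. Now $T$ satisfies the hypothesis of Lemma 3.1, with $\eta_1$ in place of $\eta$.

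Let $Q_0$ be the law of $T$ under $F_*$. By (3.12), $Q_0(B_0(\omega))\ge0.98^2e^{-H}$ for all $\omega$. Hence $\Phi(0,0)\le1.05H$ for every finitely supported prior. Also $h(\delta)/(1-\delta)<0.101$, and

$$(1-\delta)^l\binom{k+l}l\ge(0.98\,k/l)^l\ge9.8H.$$

So (3.5) gives $\Phi(k,l)<0.21<\log(5/4)$. By Jensen's inequality, each such prior admits a kernel $Q$ with

$$E\,Q(B_l(\omega)|Z^k)\ge0.8. \tag{3.13}$$

Since $\mathcal E$ is dominated, the kernels from $Z^k$ to $A$, taken modulo null sets of a dominating measure, form a convex weak-star compact subset of $(L_\infty)^A$. On this set each function $s_\omega(Q)=E_\omega Q(B_l(\omega)|Z^k)$ is affine and continuous.

For a finite $\Omega_0\subset\Omega$, the vectors $(s_\omega(Q))_{\omega\in\Omega_0}$ thus form a compact convex set. If it missed $[0.8,\infty)^{\Omega_0}$, a separating hyperplane would give a prior on $\Omega_0$ contradicting (3.13). Therefore the closed sets $\{Q:s_\omega(Q)\ge0.8\}$ have the finite intersection property, and some $Q$ lies in all of them.

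A draw from this $Q$ is the required estimator, because $(2l+1)\eta_1=2(l+1)\eta$. □

**Proof of Theorem 3.2**

(a) We may assume that $R^*(t)<\infty$. Take $\eta>R^*(t)$. Let $\mathcal F$ be white noise at level $100t$, indexed by $\mathcal P$. Lemma 3.4 with $q=100$ gives an estimator in $\mathcal F$ which is within $3\eta$ with probability above $0.996$. Condition (3.1) holds with $F_*=G_0$ and $H=100Mt$.

Let $\mathcal E$ be a Poisson sample of $(X,\xi)$ of mean size $100M_1t$. It is dominated, and by Lemma 3.3(a) it is less noisy than $\mathcal F$. Put

$$k=\lceil10\,lH^{1/l}\rceil\le1100\,M\,l\,t^{1/l}.$$

By Theorem 3.1, $k$ such samples give an estimator which is within $6(l+1)\eta$ with probability at least $0.8$.

The total size of these samples has mean $100kM_1t$. If $n$ is at least ten times this mean, Markov's inequality shows that $n$ observations suffice to generate them with probability at least $0.9$. When they do not, return a fixed point. The probability of success is at least $0.7>2/3$. Letting $\eta\downarrow R^*(t)$ proves (3.2).

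(b) We may assume that $R(n)<\infty$. Take $\eta>R(n)$. Let $\mathcal F$ be a Poisson sample from (2.5) of mean size $m=200n$. Its size is below $100n$ with probability at most $e^{-m/8}<0.006$.

Drawing $Y_i$ from $\nu_{J_i}$ turns its points into observations from a member of $\mathcal P$ with moment vector $\psi$. So Lemma 3.4, applied to 100 blocks of size $n$, gives an estimator in $\mathcal F$ which is within $3\eta$ with probability at least $0.99$.

Let $P_*$ be the product of $\lambda$ and the uniform law on $\{0,\dots,r\}$, and let $F_*$ be the law of its Poisson sample of mean size $m$. The density $p=dP_\psi/dP_*$ equals $(r+1)w_j(x)$. Therefore

$$\int p^2dP_*=(r+1)\int\sum_jw_j^2\,d\lambda\le(r+1)\int\phi^2d\lambda\le(r+1)M.$$

By (2.7), condition (3.1) holds with $H=(r+1)Mm$.

White noise at level $Lm$ is dominated, and by Lemma 3.3(b) it is less noisy than $\mathcal F$. Theorem 3.1 with $k=\lceil10\,lH^{1/l}\rceil$ now gives $R^*(kLm)\le6(l+1)\eta$. Since $kLm\le C\,l\,n^{1+1/l}$, letting $\eta\downarrow R(n)$ proves (3.3). □

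**Proof of Theorem 3.3**

We first verify Condition S.

In case (i), let $\nu_0$ and $\nu_1$ be the point masses at $\pm2B$. The two weights are $\phi\,(1\pm\mu/(2B))/2\ge c_1/4$, and $M_0=c_2(1+4B^2)$ suffices.

In case (ii), choose $\alpha$ with $B<\alpha<\sqrt a$, and let $\beta>\alpha$. Let $\nu_0$ be uniform on $\{-\beta,\beta\}$, and let $\nu_1,\nu_2$ be the point masses at $\pm\alpha$. Their moment vectors form a basis, and $w_j=\phi p_j$ with

$$p_0=\frac{\mu_2-\alpha^2}{\beta^2-\alpha^2},\qquad p_{1,2}=\frac12\Big(1-p_0\pm\frac\mu\alpha\Big).$$

As $a\le\mu_2\le b+B^2$, we can fix $\beta$ so large that $p_0\le(1-B/\alpha)/2$. Then

$$p_0\ge\frac{a-\alpha^2}{\beta^2-\alpha^2}>0,\qquad p_{1,2}\ge\frac{1-B/\alpha}4>0.$$

Thus (2.4) holds once $M\ge M_0=c_2(1+\beta^2+\beta^4)$.

Now apply Theorem 3.2 with $l=\lceil\log n\rceil$, taking its constant to be at least 1. Since $n^{1/l}\le e$, we may take $t=Cel\,n$ in (3.3). For large $n$ we may take $t=n/(Cel)$ in (3.2). After enlarging $C$, this gives (3.4). Its right inequality used only (3.2), and so only (2.1).

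The statement on exponents follows from (3.4) and the monotonicity of $R$ and $R^*$. The statement on convergence to zero follows from Theorem 3.2 with $l=1$. □

## 4. CONCLUDING REMARKS

The least favourable responses in the proof of Theorem 3.3 take at most four values. Under the conditions of that theorem, heavy tails therefore cost at most logarithmic factors, whatever the target and the metric. The case $r=0$ of Theorem 3.2 gives the same comparison between density estimation, with $\kappa\le\phi\le M$, and white noise with drift $\phi$. If the noise law is known, the upper bound on $R(n)$ persists, but we do not claim the lower bound.

Singh (1991) measures error by $E\rho^p$, with $\rho$ an $L_p(\lambda)$-distance. Suppose that $\mathbb T$ has finite diameter $\Delta$, and let $R_p(n)$ be the minimax value of $(E\rho^p)^{1/p}$ for $p\ge1$. Markov's inequality and Lemma 3.4 give

$$R(n)\le3^{1/p}R_p(n),\qquad R_p(qn)\le3R(n)+\Delta e^{-q/(18p)}.$$

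Taking $q$ of order $\log^2n$ shows that $R_p$ and $R$ have the same exponent. The same holds in white noise.

As an illustration with a nonlinear target, let $r=1$ and $\phi\equiv1$. Let $\mathcal S$ be any finite family of symmetric finite-rank operators on $L_2(\lambda)$, and estimate $(\langle\mu,S\mu\rangle)_{S\in\mathcal S}$ in the maximum norm. For independent standard white noises $\zeta,\tilde\zeta$, put

$$\Delta_1=\sup_\mu E\max_S|\langle\zeta,S\mu\rangle|,\qquad\Delta_2=E\max_S|\langle\zeta,S\tilde\zeta\rangle|.$$

Evaluating each form on two independent observations at level $t/2$, normalized to have mean $\mu$, gives $R^*(t)\le9\Delta_1t^{-1/2}+6\Delta_2t^{-1}$ by Markov's inequality. Hence, for large $n$,

$$R(n)\le C\big(\Delta_1n^{-1/2}\log^{3/2}n+\Delta_2n^{-1}\log^2n\big).$$

This needs only a bounded conditional second moment. Neither the size of $\mathcal S$ nor any entropy bound for it enters.

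Some enlargement of the error in (3.2) is unavoidable, however large $n$ is. Let $r=1$, $M\ge2$ and $\phi\equiv1$. Divide the design space into $q>\max(n^2,25)$ cells of equal measure, and let $\mu=s_j/2$ on cell $j$, with $s\in\{-1,1\}^q$. Let $\mathbb T$ consist of these vectors $s$ and a second copy of $\{-1,1\}^q$, with elements $u$. Put $\rho(s,u)=1$ if $\sum_js_ju_j\ge\sqrt q$, let all other distinct points be at distance 2, and let the target be $s$.

At level 100, the signs $u_j$ of the white noise on the cells satisfy $E\sum_js_ju_j\ge3\sqrt q$, and the sum has variance at most $q$. So $R^*(100)\le1$ by Chebyshev's inequality. In regression, take $Y=\pm1$ and a uniform prior on $s$. The signs of the unvisited cells remain independent and symmetric. To come within distance 1, an estimator must either guess them all or obtain from them a sum of at least $\sqrt q-n>0$. This has probability at most $1/2$, so $R(n)=2$. In particular, no regression sample simulates white noise at level 100 uniformly over bounded regression functions.

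Condition S cannot simply be dropped from (3.3). Take $r=2$, $\phi\equiv1$, $\sigma^2\equiv1$, a large $M$, and $q$ equal cells. In one class $\mu$ takes the values $\pm10$. In another it takes the values $0$ and $\pm10\sqrt2$, and vanishes on at least 40% of the cells. Then $P(|Y|\le5)$ is at most $0.04$ in the first class and at least $0.38$ in the second, so a bounded number of observations identifies the class.

Now choose the cell values independently and symmetrically, with probability $1/2$ of zero in the second class. Both priors give $\psi$ the mean $\bar\psi=(1,0,101)'$. Each white noise mixture has chi-square distance $Ee^{t\langle\psi-\bar\psi,\tilde\psi-\bar\psi\rangle}-1$ from $G_{\bar\psi}$, where $\tilde\psi$ is an independent copy of $\psi$. This tends to zero as $q\to\infty$, so no fixed level $t$ identifies the class.

Two questions remain. Our estimators come from a minimax argument, and we make no claim that they can be computed efficiently. We also do not know whether the logarithms in (3.4) can be replaced by constants.
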